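# Disturbance Laws of Least Degree for Limit Markov Control Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the transition probabilities of a finite multichain Markov decision process are disturbed arbitrarily, the vector of optimal limiting average rewards can have many limit points as the disturbance vanishes. We ask what degree a polynomial disturbance needs in order to reproduce them. If every transition may be disturbed, degree one suffices, and we describe the limit points explicitly. If some transitions are forbidden, degree $N-1$ suffices for $N\ge2$ states, whatever the number of actions, and this bound is attained. If the set of optimal deterministic strategies of the limit problem must be reproduced as well, the worst-case degree is $N^{\Theta(mN^2)}$, for large $N$ and $m\ge4$ actions per state.**

## I. Introduction

The transition law of a Markov decision process (MDP) is seldom known exactly. Under the limiting average criterion a small error can have a large effect, because it can join ergodic classes that were separate [16]. The asymptotic theory of this effect usually assumes that the error follows a given curve.

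For an additive disturbance $\epsilon D$, Abbad and Filar [2] showed that the problem converges to a *limit Markov control problem*, whose solutions are nearly optimal for small $\epsilon$. They remarked that the same holds for disturbances polynomial in $\epsilon$. Algorithms and limiting linear programs for a given curve were developed in [1] and [5]–[7].

For a general disturbance $d\to0$, convergence of the optimal reward is proved in [2] for unichain and communicating processes. Solan [17] gives continuity bounds when the errors are small relative to the probabilities. In general there is no limit, as is shown in [2] by the chain

$$P_d=\begin{pmatrix}1-d_1&d_1\\ d_2&1-d_2\end{pmatrix},$$

whose stationary distribution is $(d_2,d_1)/(d_1+d_2)$. In this example, however, every limit point is reached along a ray. Is this always so? If it is not, what degree must a polynomial disturbance have to reproduce the effect of an arbitrary one?

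We know of no earlier treatment of this question. Bergin and Lipman [9] showed that every invariant distribution of an uncontrolled chain can be selected by suitable small mutations. With control, one disturbance must act correctly on exponentially many strategies at once. The replacement of a sequence by a curve of monomials is familiar in game theory [11], [13]. That method, like the effective curve selection lemma [8], leads to degree bounds that are exponential in the number of disturbed entries. We show that such bounds are of the right order for the maximizers, but far too large for the optimal reward.

Section II contains the definitions. In Section III we allow every transition to be disturbed, describe all limit points of the optimal reward, and show that additive disturbances produce them. In Section IV we allow forbidden transitions, and prove that the worst-case degree is exactly $N-1$ and that the limit points form a finite union of polytopes. In Section V we determine the degree needed for the maximizers, up to a constant factor in the exponent. Section VI gives an application to approximating models.

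## II. Definitions and Preliminaries

Let $\Gamma$ be an MDP with state space $S=\{1,\dots,N\}$, $N\ge2$, finite action sets $A(s)$, rewards $r(s,a)$, and transition law $p(t|s,a)$. The stationary strategies form the set $C(S)$, and the deterministic stationary ones form $C(D)$. For $\pi\in C(S)$, let $P(\pi)$ be the Markov matrix, $P^*(\pi)$ its Cesaro limit, and $r(\pi)$ the reward vector. Put

$$J(\cdot,\pi)=P^*(\pi)r(\pi),\qquad J(s)=\max_{f\in C(D)}J(s,f).$$

We use the following standard facts [14]. One strategy attains this maximum at all states, and

$$J(s)=\max_a\sum_t p(t|s,a)J(t).\tag{2.1}$$

In a communicating MDP, $J$ is a constant $\gamma$, and some vector $u$ satisfies

$$\max_a\Big\{r(s,a)-\gamma+\sum_t p(t|s,a)\,(u(t)-u(s))\Big\}=0,\qquad s\in S.\tag{2.2}$$

A *pattern* assigns to each pair $(s,a)$ a set $E(s,a)\subseteq S$ of permitted successors, containing the support of $p(\cdot|s,a)$. The pattern is *unrestricted* if $E(s,a)=S$ for all pairs. A disturbance $d$ is *admissible* if each $p_d(\cdot|s,a)=p(\cdot|s,a)+d(\cdot|s,a)$ is a probability distribution on $E(s,a)$. A subscript $d$ or $\epsilon$ refers to the disturbed process.

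A *polynomial disturbance of degree at most $k$* is a curve $d(\epsilon)=\epsilon D_1+\dots+\epsilon^kD_k$ that is admissible for all small $\epsilon>0$. It is *additive* if $k=1$. We define

$$\mathcal V=\{\lim_n J_{d_n}: d_n\to0\text{ admissible, and the limit exists}\}\subset\mathbb R^N,$$

$$\mathcal V_k=\{\lim_{\epsilon\downarrow0}J_{d(\epsilon)}: d(\epsilon)\text{ polynomial of degree at most }k\}\subseteq\mathcal V.$$

The set $\mathcal V$ is compact, being the intersection over $\delta>0$ of the closures of $\{J_d:\|d\|\le\delta\}$.

The *sign* of a rational function of $\epsilon$ means its sign for small $\epsilon>0$. Its *order* is the exponent of its leading term at $0$, and is $\infty$ for the zero function. Suppose that for each pair and each $t\in E(s,a)$ we choose $\lambda_t=c_t\epsilon^{w_t}$, with $c_t\ge0$ and an integer $1\le w_t\le k$. Then

$$p_\epsilon(t|s,a)=\Big(1-\sum_{t'}\lambda_{t'}\Big)p(t|s,a)+\lambda_t\tag{2.3}$$

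defines a polynomial disturbance of degree at most $k$.

A *short product* of a transition law is a product of at most $N-1$ distinct positive entries.

*Lemma 2.1:* Let $q_n$ be transition laws with a common support, such that every ratio of two short products converges in $[0,\infty]$. Then the Cesaro-limit matrix of every $\pi\in C(S)$ converges. Its limit depends only on $\pi$, the support, and the limits of these ratios.

*Proof:* Consider the spanning forests of positive transitions, directed towards their roots, that have the largest possible number of arcs. Weight each by the product of its transition probabilities. By the Markov chain tree theorem [12], $P^*_{st}$ is the fraction of the total weight carried by forests in which $s$ has root $t$.

Expanding over actions gives $P^*_{st}(\pi)=\sum_{i\in I}z_i/\sum_jz_j$, where the index sets are fixed and each $z_j$ is a fixed positive multiple of a short product. This equals $\sum_{i\in I}(\sum_jz_j/z_i)^{-1}$. □

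Thus every admissible sequence $d_n\to0$ has a subsequence along which $J^0(s,\pi)=\lim_nJ_{d_n}(s,\pi)$ exists for all $s$ and all $\pi\in C(S)$. The maximization of $J^0$ is the *limit problem* of that subsequence. Its *value* is the vector $\lim_nJ_{d_n}$. Its *maximizers* are the $f\in C(D)$ that attain the value at every state. The same terms apply to a polynomial disturbance as $\epsilon\downarrow0$.

*Lemma 2.2:* Let $P$ be a Markov matrix with $Px\ge x$ and $Py\le y$. If $x\le y+\eta$ at all recurrent states, for a scalar $\eta$, then this holds at all states.

*Proof:* We have $x\le P^*x\le P^*y+\eta\le y+\eta$. □

## III. Unrestricted Disturbances

For $v\in\mathbb R^N$, let $\underline v$ and $\bar v$ be its least and greatest entries. Let $B$ and $T$, respectively, be the sets of states at which they are attained.

*Theorem 3.1:* For the unrestricted pattern, $\mathcal V=\mathcal V_1$. A vector $v$ belongs to this set if and only if:

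i) $v(s)=\max_a\sum_tp(t|s,a)v(t)$ for all $s$;

ii) $\min_{s\in B}J(s)\le\underline v\le\max_{s\in B}J(s)$;

iii) for some $f\in C(D)$, the matrix $P(f)$ has an invariant distribution $\mu$ carried by $T$ with $\mu r(f)=\bar v$.

*Proof:* Let $J_{d_n}\to v$. Passing to a subsequence, we may assume that one strategy $f$ is optimal for all $n$, and that the set $B'$ on which $J_{d_n}$ is least does not depend on $n$. Condition i) is the limit of (2.1).

By (2.1), the set $B'\subseteq B$ is closed under all actions in $\Gamma_{d_n}$. For $h\in C(D)$, let $\mu_n$ be an invariant distribution of $P_{d_n}(h)$ carried by $B'$. Then $\mu_nr(h)\le\min J_{d_n}$, with equality if $h=f$. A limit point $\mu$ of $\mu_n$ is invariant for $P(h)$, so

$$\mu J(\cdot,h)=\mu r(h)\le\underline v,$$

again with equality if $h=f$. Taking $h$ optimal in $\Gamma$ gives the first inequality of ii), and taking $h=f$ gives the second.

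The maximum of $J_{d_n}$ is attained on a recurrent class of $P_{d_n}(f)$. A limit point of the invariant distributions of these classes satisfies iii).

Conversely, assume i)–iii). By i), $B$ is closed under all actions in $\Gamma$. By ii), there is a distribution $\nu$ on $B$ with $\nu J=\underline v$. If $v$ is constant, take for $f$ an optimal strategy of $\Gamma$. Otherwise take $f$ and $\mu$ from iii), and change $f$ off the support of $\mu$ so that $P(f)v=v$ and $f$ is optimal on $B$. Define the additive disturbance

$$p_\epsilon(\cdot|s,a)=(1-\epsilon)p(\cdot|s,a)+\epsilon\big[\kappa(s,a)\mu+(1-\kappa(s,a))\nu\big],$$

where $\kappa(s,a)=(v(s)-\underline v)/(\bar v-\underline v)$ if $s\notin B$ and $a=f(s)$, and $\kappa(s,a)=0$ otherwise. Then $P_\epsilon(h)v\le v$ for all $h\in C(D)$, with equality for $h=f$.

The set $B$ remains closed and contains exactly one recurrent class of $P_\epsilon(h)$. Its invariant distribution is $\epsilon\nu[I-(1-\epsilon)P(h)]^{-1}$, which tends to $\nu P^*(h)$. Its average reward therefore tends to $\nu J(\cdot,h)\le\underline v$, with equality for $h=f$.

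Any other recurrent class avoids $B$, so $\kappa=1$ throughout it. It therefore lies in $T$, uses the actions of $f$, and contains the support of $\mu$. Its invariant distribution is $\mu$, and its average reward is $\bar v$.

Lemma 2.2 now gives $J_\epsilon(\cdot,h)\le v+o(1)$ for every $h$, and $v\le J_\epsilon(\cdot,f)+o(1)$. Hence $v\in\mathcal V_1$. □

## IV. Disturbances with Forbidden Transitions

The disturbance just constructed jumps between arbitrary states. In a queueing or inventory model most such jumps are impossible, and then additive disturbances need not suffice.

*Example 4.1:* Let each state have one action. States $1$ and $N$ are absorbing, and every other state moves to $1$. The reward is $1$ at state $N$ and $0$ elsewhere. The only new transitions permitted are $j\to j+1$ for $j<N$, with probability $d_j$, and $N\to1$, with probability $d_N$.

If some $d_j$ vanishes, then $J_d(1)\in\{0,1\}$. Otherwise the stationary distribution is proportional to

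$$(1,\ d_1,\ \dots,\ d_1\cdots d_{N-2},\ d_1\cdots d_{N-1}/d_N).$$

Thus $J_d$ tends to the constant vector $1/2$ exactly when all $d_j$ are eventually positive and $d_N\sim d_1\cdots d_{N-1}$. This vector is in $\mathcal V$, and a polynomial disturbance producing it has degree at least $N-1$.

We shall prove that no MDP is worse. The idea is to simplify the solutions of the optimality equations, which lie in spaces of dimension at most $N$, and then to rebuild the disturbance from them one row at a time. The first lemma is the familiar lexicographic decomposition of a sequence; compare [10].

*Lemma 4.1:* Let $x_n$ be a sequence in a Euclidean space of dimension $k$. There are a subsequence and a vector polynomial $x(\epsilon)$ of degree at most $k-1$ such that, for all linear functionals $\ell$ and $\ell'$:

i) $\ell(x_n)$ eventually has the sign of $\ell(x(\epsilon))$;

ii) if $\ell(x_n)=o(\ell'(x_n))$, then $\ell(x(\epsilon))=o(\ell'(x(\epsilon)))$.

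If $x_n$ has a nonzero limit, then $x(0)$ can be taken to be that limit.

*Proof:* If $x_n=0$ infinitely often, take $x=0$. Otherwise pass to a subsequence with $x_n/\|x_n\|\to b_0$, and repeat the argument for the projection of $x_n$ onto $b_0^\perp$. This yields $x_n=\sum_j\theta_{jn}b_j$ with at most $k$ terms, where $\theta_{jn}>0$ and $\theta_{j+1,n}/\theta_{jn}\to0$.

Put $x(\epsilon)=\sum_j\epsilon^jb_j$. If $j$ is the first index with $\ell(b_j)\ne0$, then $\ell(x_n)\sim\theta_{jn}\ell(b_j)$ and $\ell(x(\epsilon))\sim\epsilon^j\ell(b_j)$. If there is no such index, both vanish. This proves i) and ii). The last assertion follows by positive scaling. □

Fix sets $G(s,a)$ with $\operatorname{supp}p(\cdot|s,a)\subseteq G(s,a)\subseteq E(s,a)$, and consider transition laws with support exactly $G$. A *component* is a maximal set $K$ of states that forms a communicating MDP when only the actions with $G(s,a)\subseteq K$ are retained. The retained pairs are *internal*, and all other pairs are *external*. Components are disjoint. Every recurrent class of a deterministic strategy lies in one of them and uses only internal pairs [15]. These notions depend only on $G$.

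Consider the following data:

- a support $G$ and strategies $f,h\in C(D)$, with $h$ internal on every component;
- a polynomial $x(\epsilon)\in\mathbb R^N$ of degree at most $N-2$;
- for each component $K$, a number $\gamma_K$, an integer $0\le j_K<|K|$, and a polynomial $u_K(\epsilon)\in\mathbb R^K$ of degree less than $|K|$.

For a pair $(s,a)$ and $t\in G(s,a)$, define polynomials $\theta$ and $\Delta_t$ by

$$\begin{aligned}\theta&=\epsilon^{j_K},&\Delta_t&=u_K(t)-u_K(s)&&\text{if the pair is internal to }K,\\ \theta&=0,&\Delta_t&=x(t)-x(s)&&\text{if it is external.}\end{aligned}$$

Writing $z^\pm=\max(\pm z,0)$, put

$$\phi=\theta\,(r(s,a)-\gamma_K)+\sum_tp(t|s,a)\Delta_t,\qquad \Sigma^\pm=\sum_{t\in G(s,a)}\Delta_t^\pm,$$

where the first term of $\phi$ is absent for external pairs. Call an internal pair *selected* if $a=h(s)$, and an external pair *selected* if $a=f(s)$.

The data form a *certificate* for $v$ if the following hold. As usual, $z=o(0)$ means $z=0$.

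C1) $x(\epsilon)$ is constant on each component, and either $v$ or $v-x(0)$ is a constant vector.

C2) $v\ge\gamma_K$ on each $K$, with equality if $K$ contains a recurrent class of $f$.

C3) $\phi^+=o(\theta+\Sigma^-)$ for every pair, and $\phi^-=o(\theta+\Sigma^+)$ for every selected pair.

C4) For an external pair, $\Sigma^-=0$ implies $\Sigma^+=0$. For a selected external pair the converse holds too.

*Proposition 4.1:* Every $v\in\mathcal V$ has a certificate.

*Proof:* Let $J_{d_n}\to v$. Passing to subsequences, we fix the support $G$ and an optimal strategy $f$. On each component, let $(\gamma_{K,n},u_{K,n})$ solve (2.2) for the disturbed law and the internal actions. Normalize $u_{K,n}$ to vanish at a fixed state. We may assume that $\gamma_{K,n}\to\gamma_K$, and that the maxima are attained by a fixed $h$.

The vector $J_{d_n}$ is constant on $K$ and is at least $\gamma_{K,n}$ there. Equality holds if $K$ contains a recurrent class of $f$. This gives C2).

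Apply Lemma 4.1 to $x_n=J_{d_n}-J_{d_n}(1)\mathbf 1$, which lies in a space of dimension $N-1$. This gives $x(\epsilon)$ and C1). Apply it also to $(u_{K,n},1)$, which lies in a space of dimension $|K|$. This gives polynomials $(u_K,\theta_K)$ with $\theta_K>0$.

Fix a pair and let $q_n=p_{d_n}(\cdot|s,a)$. We can write

$$(1+\eta_n)q_n=p(\cdot|s,a)+\lambda_n,\qquad\lambda_n\ge0,\qquad\sum_t\lambda_{n,t}=\eta_n\to0,$$

by taking $1+\eta_n=\max_{t\in G(s,a)}p(t|s,a)/q_n(t)$.

Evaluate $\Delta_t$, $\phi$, and $\Sigma^\pm$ at $x_n$ or at $u_{K,n}$, with $\theta=1$ for internal pairs. Multiplying (2.1) or (2.2) by $1+\eta_n$ gives

$$\phi+\sum_t\lambda_{n,t}\Delta_t\le o(\theta),$$

with equality for selected pairs. Hence C3) holds along the sequence. So does C4), since for an external pair $q_n$ is positive on $G(s,a)$ and $\sum_tq_n(t)\Delta_t\le0$, with equality if the pair is selected.

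The signs of $\phi$ and of the $\Delta_t$ are eventually fixed. Therefore $\phi^\pm$ and $\theta+\Sigma^\pm$ are fixed linear functionals, and Lemma 4.1 transfers C3) and C4) to the polynomials, with $\theta=\theta_K$ for internal pairs.

Finally, replace $\theta_K$ by its leading term $c\epsilon^{j_K}$. This changes $\theta$ and $\phi$ by $o(\theta)$, so C3) persists. Dividing $(u_K,\theta_K)$ by $c$ completes the certificate. □

*Proposition 4.2:* If $v$ has a certificate, then $v\in\mathcal V_{N-1}$.

*Proof:* For each pair we choose rational functions $\lambda_t\ge0$, $t\in G(s,a)$. Each will be zero or have order between $1$ and $N-1$. We then put

$$q_\epsilon(t|s,a)=\frac{p(t|s,a)+\lambda_t}{1+\sum_{t'}\lambda_{t'}},$$

and let $J_\epsilon$ refer to this law.

Consider first a pair internal to $K$. Let

$$\lambda_t=\begin{cases}\phi^+/(\theta+\Sigma^-),&\Delta_t<0,\\ \phi^-/(\theta+\Sigma^+),&\Delta_t>0\text{ and the pair is selected},\\ 0,&\text{otherwise.}\end{cases}$$

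These tend to zero by C3). The nonzero ones have order less than $|K|$, since $\phi$ has degree less than $|K|$ and the denominators are polynomials. If $K\ne S$, add $\epsilon^{|K|}$ to every $\lambda_t$, so that the support is exactly $G(s,a)$. Since $\epsilon^{|K|}=o(\theta)$, in either case

$$\phi+\sum_t\lambda_t\Delta_t\le\theta\Big(\frac{\phi^+}{\theta+\Sigma^-}\Big)+o(\theta)=o(\theta).$$

For a selected pair the left side equals

$$\theta\Big(\frac{\phi^+}{\theta+\Sigma^-}-\frac{\phi^-}{\theta+\Sigma^+}\Big)+o(\theta)=o(\theta).$$

With $\tilde u=u_K/\theta$, it follows that

$$r(s,a)-\gamma_K+\sum_tq_\epsilon(t|s,a)(\tilde u(t)-\tilde u(s))\le o(1),\tag{4.1}$$

with equality for $a=h(s)$.

Average (4.1) over invariant distributions. Every recurrent class using pairs internal to $K$ has average reward at most $\gamma_K+o(1)$, and $h$ earns $\gamma_K+o(1)$ from every state of $K$. If $K=S$, all pairs are internal, and C2) gives $J_\epsilon\to v$.

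Suppose now that $S$ is not a component, and consider an external pair. If $\Sigma^+$ or $\Sigma^-$ vanishes, put $\lambda_t=\epsilon$ for all $t\in G(s,a)$. Otherwise let $\sigma$ be $1$ if the pair is selected and $0$ if not, and put

$$\lambda_t=\begin{cases}\epsilon\Sigma^++\phi^+/\Sigma^-,&\Delta_t<0,\\ \epsilon\Sigma^-+\sigma\phi^-/\Sigma^+,&\Delta_t>0,\\ \epsilon,&\Delta_t=0.\end{cases}$$

These functions are positive and tend to zero. Their orders are at most $N-1$, because $\Sigma^\pm$ have degree at most $N-2$. Moreover,

$$\phi+\sum_t\lambda_t\Delta_t=-(1-\sigma)\phi^-.$$

Using C4) in the first case, we obtain in both cases $\sum_tq_\epsilon(t|s,a)\Delta_t\le0$, with equality for selected pairs.

Put $g=v+\epsilon x(\epsilon)$ if $v$ is constant, and $g=v+x(\epsilon)-x(0)$ otherwise. Then $g\to v$. By C1), $g$ is a positive multiple of $x(\epsilon)$ plus a constant, and it is constant on components. Therefore

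$$\sum_tq_\epsilon(t|s,a)g(t)\le g(s)$$

for every pair, with equality for $a=f(s)$.

The law $q_\epsilon$ has support exactly $G$. Hence, for any $f'\in C(D)$, (4.1) and C2) give $J_\epsilon(\cdot,f')\le g+o(1)$ at the recurrent states of $f'$. They also give $g\le J_\epsilon+o(1)$ at the recurrent states of $f$. By Lemma 2.2 and (2.1), both inequalities hold everywhere. Thus $J_\epsilon\to v$ in this case too.

Finally, insert the leading terms of the $\lambda_t$ in (2.3). The resulting law has the same support as $q_\epsilon$, and the ratios of corresponding positive entries tend to $1$. By Lemma 2.1 it has the same limit problem. □

*Theorem 4.1:* For every MDP with $N\ge2$ states and every pattern, $\mathcal V=\mathcal V_{N-1}$, and this set is a finite union of convex polytopes. For each $N\ge2$ there are an MDP and a pattern for which no smaller degree suffices.

*Proof:* The equality follows from Propositions 4.1 and 4.2, and sharpness follows from Example 4.1. The propositions also show that $\mathcal V$ is exactly the set of vectors having a certificate.

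Fix one of the finitely many choices of $G,f,h,(j_K)$. Conditions C1)–C4) are then Boolean combinations of linear equations and inequalities in $v$, the $\gamma_K$, and the coefficients of $x$ and the $u_K$. By projection, $\mathcal V$ is a finite union of convex sets, each given by finitely many weak or strict linear inequalities. Being compact, it is the union of their closures. □

## V. Reproducing the Maximizers

We now ask for more than the value. The following upper bound uses the method of [11] and [13], together with a determinant estimate.

*Theorem 5.1:* Let $\Gamma$ have $N$ states, at most $m$ actions per state, and any pattern. Every limit problem of $\Gamma$ is the limit problem of a polynomial disturbance of degree at most $(2N)^{mN^2/2}$.

*Proof:* Pass to a subsequence with fixed support. Let $Z$ be the set of entries that are zero in $p$ and positive in $p_{d_n}$. Then $|Z|\le mN^2$. If $Z$ is empty, the zero disturbance works by Lemma 2.1. Otherwise let $\xi_n\in\mathbb R^Z$ consist of the negative logarithms of these entries.

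Consider the vectors $\alpha\in\{0,\pm1\}^Z$ with at most $2N-2$ nonzero entries. We may assume that each $\langle\alpha,\xi_n\rangle$ converges in $[-\infty,\infty]$. Let $\mathcal A_0$ contain those with a finite limit, and $\mathcal A_+$ those with limit $+\infty$. The unit vectors are in $\mathcal A_+$.

The projection $\zeta_n$ of $\xi_n$ onto the span of $\mathcal A_0$ converges to some $\zeta$. For large $n$, the vector $\xi_n-\zeta_n$ belongs to the polyhedron

$$\{w:\ \langle\alpha,w\rangle=0\ \ (\alpha\in\mathcal A_0),\quad\langle\alpha,w\rangle\ge1\ \ (\alpha\in\mathcal A_+)\}.$$

This polyhedron lies in the positive orthant, so it has a vertex. Multiply the vertex by the absolute determinant of a basis defining it. By Cramer's rule and Hadamard's inequality, we obtain an integer point $w$ of the polyhedron with $1\le w_e\le(2N)^{|Z|/2}$.

Use the monomials $\exp(-\zeta_e)\epsilon^{w_e}$, $e\in Z$, in (2.3). Every ratio of short products has the same limit as along $d_n$, and Lemma 2.1 applies. □

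For the lower bound we need a digraph with many long induced paths. A directed path is *induced* if its own arcs are the only arcs between its vertices. The geometric part of the next proof adapts the construction of induced matchings by Alon, Moitra, and Sudakov [3].

*Lemma 5.1:* Let $l$ be a sufficiently large even integer, $Q=64^l$, and $L=2^l$. There is a rooted digraph with at most $4Q$ vertices and no arc into the root that contains at least $Q^2/(4L)$ induced paths from the root, called *tracks*. Each track has $3L$ arcs, of which $L$ are *marked* and belong to no other track.

*Proof:* Let $X=\{1,\dots,64\}^l$, and let $\beta$ be the mean of $\|x-y\|_2^2$ over $X^2$. Let $R$ be the set of pairs with $|\,\|x-y\|_2^2-\beta|\le l$. The variance is $O(l)$, so $|R|\ge Q^2/2$ for large $l$. Write $\bar x$ for the prefix consisting of the first $l/2$ coordinates of $x$.

Say that pairs $(x,y),(x',y')\in R$ with $x+y=x'+y'$ *conflict* if $\bar x=\bar x'$ or $\|x-x'\|_2^2\le2l$. The number of integer vectors with squared norm at most $2l$ is at most

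$$e^{l/2}\Big(\sum_{j\in\mathbb Z}e^{-j^2/4}\Big)^l\le\big(e^{1/2}(1+2\sqrt\pi)\big)^l\le8^l.$$

Each pair therefore conflicts with at most $2\cdot8^l$ pairs, itself included.

For each of the at most $128^l$ values of the sum, greedily remove groups of $L$ pairs without conflicts. This is possible as long as $2\cdot8^lL$ pairs with that sum remain. At most $2\cdot2048^l\le Q^2/4$ pairs are left over, so we obtain at least $Q^2/(4L)$ disjoint groups.

Two different pairs of a group satisfy $\bar x\ne\bar x'$, and hence $\bar y\ne\bar y'$. By the parallelogram law,

$$\|x-y'\|_2^2=\tfrac12\big(\|x-y\|_2^2+\|x'-y'\|_2^2\big)-\|x-x'\|_2^2<\beta-l.$$

Thus $(x,y')\notin R$.

The vertices of the digraph are a root, a source copy and a target copy of $X$, and switches $(g,g')$. Here $g'$ is a prefix, and $g$ is a prefix or the symbol $0$. The arcs lead

- from the root to every switch $(0,g')$;
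- from each switch $(g,\bar x)$ to the source $x$;
- from the source $x$ to the target $y$ when $(x,y)\in R$;
- from the target $y$ to every switch $(\bar y,g')$.

A group $(x_1,y_1),\dots,(x_L,y_L)$ gives the track

$$\text{root},\ (0,\bar x_1),\ x_1,\ y_1,\ (\bar y_1,\bar x_2),\ x_2,\ \dots,\ x_L,\ y_L,$$

with the arcs $x_i\to y_i$ marked. It is induced because the $\bar x_i$ are distinct, the $\bar y_i$ are distinct, and $(x_i,y_j)\notin R$ for $i\ne j$. □

We define an MDP on two copies $S_0,S_1$ of this vertex set, with roots $\rho_0,\rho_1$. The reward is $1$ at $\rho_1$ and $0$ elsewhere. Every state has an *idle* action and $\lfloor(m-2)/2\rfloor$ couples of *working* actions. Each couple has a plus and a minus member. In $S_i$, all these actions lead to $\rho_i$ with probability one. Every state other than the roots also has an *exit* action, which leads to each root with probability $1/2$. The pattern is unrestricted.

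A deterministic strategy is a pair $(c_0,c_1)$ of *configurations*, one for each copy. Given any polynomial disturbance, weight each transition by the order of its probability. Let $\delta_i(c_i)$ be the least weight of a path from $\rho_i$ up to its first entry into $S_{1-i}$. This depends only on $c_i$.

*Lemma 5.2:* For every polynomial disturbance of this MDP, $J^0(\cdot,(c_0,c_1))\equiv1$ if and only if $\delta_0(c_0)<\delta_1(c_1)$.

*Proof:* Let $\alpha_i$ be the probability that the first root visited after a step from $\rho_i$ is $\rho_{1-i}$. Every step ends at a root with probability $1-O(\epsilon)$, so paths of more than $j$ steps contribute $O(\epsilon^j)$ to $\alpha_i$. The order of $\alpha_i$ is therefore the least weight of a path from $\rho_i$ to $\rho_{1-i}$. This is $\delta_i(c_i)$, since every state of $S_{1-i}$ has a transition of weight zero to $\rho_{1-i}$.

If $\alpha_0=0$, the reward from $\rho_0$ is zero. Otherwise the chain is unichain, its stationary mass off the roots is $O(\epsilon)$, and its average reward is $\alpha_0/(\alpha_0+\alpha_1)+O(\epsilon)$. □

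*Theorem 5.2:* There is an absolute constant $\tau>0$ with the following property. For all sufficiently large $N$ and all $m\ge4$, some MDP with at most $N$ states, at most $m$ actions per state, and the unrestricted pattern has a limit problem whose value and set of maximizers are not both reproduced by any polynomial disturbance of degree less than $N^{\tau mN^2}$.

*Proof:* Use the MDP above, with the largest even $l$ for which $8Q\le N$. Then $Q\ge N/2^{15}$.

Alon and Vu [4] proved that the largest absolute value of an entry in the inverse of an invertible $n\times n$ zero-one matrix is $n^{(1/2+o(1))n}$. Take $n=L-1$, permute columns, and change the signs of rows. For large $L$ we obtain an invertible matrix $H$ with entries in $\{0,\pm1\}$ such that the first row of $H^{-1}$ is nonnegative and has sum $\Lambda\ge L^{L/3}$.

*Step 1: The limit problem.* A *block* is a track together with one couple of working actions. Number the blocks $1,\dots,M$, where $M\ge mQ^2/(20L)$. Number the marked arcs of each block $0,\dots,L-1$.

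For $I\subseteq\{0,\dots,L-1\}$, define a configuration $c_j(I)$ from block $j$. It uses the plus action at the tails of the marked arcs in $I$, the exit action at the end of the track, the minus action on the rest of the track, and the idle action elsewhere.

Choose integers $b_j$ and $y^j_0,\dots,y^j_{L-1}$ with $y^j_0>0$ such that

$$H(y^j_1,\dots,y^j_{L-1})^T=2y^j_0\mathbf 1,\tag{5.1}$$

$$b_{j+1}<b_j+\sum_{i\in I}y^j_i<b_{j+1}+y^{j+1}_0\qquad\text{for all }I\text{ and }j<M.\tag{5.2}$$

This can be done inductively, by taking $b_{j+1}$ sufficiently negative and $y_0^{j+1}$ a large multiple of $|\det H|$. Afterwards add one large constant to all the $b_j$.

We give every arc a positive integer weight under every working action. In block $j$, marked arc $i$ has weight $z^j_i$ under the minus action and $z^j_i+y^j_i$ under the plus action, where $2L+\sum_iz^j_i=b_j$. These weights can be chosen positive because the $b_j$ are large. Different blocks concern different combinations of marked arc and action, so the choices are consistent. All remaining weights are $1$.

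Let $\delta(c)$ be the least weight of a path from the root, through working states, to a state at which $c$ exits. It is $\infty$ if there is no such path. Since tracks are induced,

$$\delta(c_j(I))=b_j+\sum_{i\in I}y^j_i.\tag{5.3}$$

Disturb the working actions in both copies as in (2.3), giving an arc of weight $w$ the probability $\epsilon^{2w}$. For arcs leaving $\rho_1$, use $\epsilon^{2w+1}$ instead. Then $\delta_0=2\delta$ and $\delta_1=2\delta+1$. By Lemma 5.2, the value is identically $1$, and $(c,c')$ is a maximizer exactly when $\delta(c)$ is finite and at most $\delta(c')$.

*Step 2: A competing disturbance preserves strict comparisons.* Consider any polynomial disturbance of degree at most $k$ with the same value and maximizers. It may use transitions outside the digraph, and it may disturb idle and exit actions. Denote its distances by $\delta'_0,\delta'_1$.

If $\delta(c)<\delta(c')$, then $(c,c)$ is a maximizer and $(c',c)$ is not. Lemma 5.2 gives $\delta_0'(c)<\delta_1'(c)\le\delta_0'(c')$. Hence

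$$\delta(c)<\delta(c')\le\infty\quad\Longrightarrow\quad\delta'_0(c)<\delta'_0(c').\tag{5.4}$$

*Step 3: Its distances add along tracks.* Let $s_0=\rho_0,s_1,\dots,s_{3L}$ be the track of block $j$, and let $c=c_j(I)$. Comparison with the all-idle configuration shows that $\delta'_0(c)$ is finite. Take a simple path attaining it.

This path visits every $s_i$. Otherwise it would survive in the configuration $c'$ obtained by making $s_i$ idle. Since $\delta(c')=\infty$, this contradicts (5.4).

It also visits them in order. Suppose that it reaches $s_{i'}$ before $s_i$, where $1\le i<i'$. Form $c'$ by making $s_i$ idle and letting $s_{i'}$ exit. The track is induced, so $\delta(c')=\infty$. But the initial part of the path, followed by an exit transition of weight zero, gives $\delta'_0(c')\le\delta'_0(c)$. This again contradicts (5.4).

Let $\omega_i(a)$ be the least competing weight of a path from $s_i$ to $s_{i+1}$ that begins with action $a$ and whose intermediate states are idle states of $S_0$ off the track. We have shown that $\delta'_0(c)\ge\sum_{i<3L}\omega_i(c(s_i))$. Concatenation gives the reverse inequality. Consequently, there are integers $\hat b_j$ and $\hat y^j_i$ with

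$$\delta'_0(c_j(I))=\hat b_j+\sum_{i\in I}\hat y^j_i\qquad\text{for all }I.\tag{5.5}$$

*Step 4: Growth of the exponents.* Comparing $c_j(\varnothing)$ with $c_j(\{0\})$ gives $\hat y^j_0\ge1$.

For a row of $H$, let $I^+$ and $I^-$ be the positions of its entries $1$ and $-1$. By (5.1) and (5.3),

$$\delta(c_j(I^-\cup\{0\}))<\delta(c_j(I^+)).$$

Thus (5.4) and (5.5) give $H(\hat y^j_1,\dots,\hat y^j_{L-1})^T\ge\hat y^j_0\mathbf 1$. Multiplying by the first row of $H^{-1}$ yields $\hat y^j_1\ge\Lambda\hat y^j_0$.

By (5.2) and (5.4), both $\hat b_j$ and $\hat b_j+\hat y^j_1$ lie between $\hat b_{j+1}$ and $\hat b_{j+1}+\hat y_0^{j+1}$. Hence $\hat y_0^{j+1}\ge\hat y^j_1$, and by induction $\hat y_1^M\ge\Lambda^M$.

On the other hand, a finite distance $\delta_0'$ lies between $0$ and $kN$. Therefore

$$kN\ge\Lambda^M\ge L^{mQ^2/60}=Q^{mQ^2/360}.$$

Since $Q\ge N/2^{15}$, the theorem follows. □

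*Remark 5.1:* For large $N$ and $m\ge4$, Theorems 5.1 and 5.2 give the worst-case degree $N^{\Theta(mN^2)}$, both for the value together with the maximizers and for the whole limit problem. We have not determined the constant in the exponent, nor treated the lower bound for $m=2,3$.

## VI. Application: Approximating Models

Let $\Gamma_n$ be MDPs with the states, actions, and rewards of $\Gamma$, whose transition laws converge to $p$. Let $J_n$ be their optimal reward vectors. It is proved in [2, Theorem 6.1] that $J_n\to J$ when $\Gamma$ is communicating.

For an arbitrary $\Gamma$, the possible limit points of $J_n$ are exactly the vectors described in Theorem 3.1. If the approximations respect a pattern, Theorem 4.1 shows that each limit point is also produced by a curve (2.3) of degree at most $N-1$. In the unrestricted case, the description gives a simple criterion for convergence.

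*Corollary 6.1:* Let the pattern be unrestricted. For each state $s$, the limit points of $J_n(s)$, over all approximating sequences, fill the interval $[\min J,\max J]$. In particular, $J_n\to J$ for every approximating sequence if and only if $J$ is constant.

*Proof:* Let $v\in\mathcal V$. Conditions ii) and iii) of Theorem 3.1 give $\underline v\ge\min J$ and $\bar v=\mu J(\cdot,f)\le\max J$.

Conversely, every number in the interval equals $\nu J$ for some distribution $\nu$. The corresponding constant vector satisfies i) and ii). It satisfies iii) with $f$ optimal and $\mu=\nu P^*(f)$. □
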